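# Training a Fixed Analog Neural Net with Rational Weights is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the training of a fixed neural net, where only the bit-length $n$ of the data grows. For such a net one can decide in polynomial time whether real weights fit a given sample. We exhibit a net with nine gates for which the same question about rational weights is NP-hard, and for which the shortest rational weights may need $2^{\Omega(n)}$ bits. The proof shows that an explicit pair of equations of degree at most 6 in five unknowns has an NP-hard solvability problem over $\mathbf Q$. This is a rational counterpart to a theorem of Manders and Adleman about the integers. We also show that Maass's device of unfolding a net into a tree has a provable benefit for agnostic PAC-learning. Every fixed net with $s$-bit weights is efficiently learnable by its unfolding with $O(s)$-bit weights. Our nine-gate net is not efficiently learnable by itself with weights of any length polynomial in $s$, unless Blum integers can be factored in randomized polynomial time.

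## 1 Introduction

The familiar NP-hardness results for training neural nets let the net grow with the instance. Blum and Rivest [BR] use three gates and an unbounded number of inputs. Froese and Hertrich [FH] use two inputs and an unbounded number of gates. Growing nets are also used in the $\exists\mathbf R$-completeness theorems of [AKM] and [BHJMW], and in the results of [D] on weights from prescribed finite sets.

Maass [M] proposed to fix the net and to measure complexity by the bit-length $n$ of the data and the bit-length $s$ of the weights. He proved that every net $\mathcal N$ with piecewise linear activation functions then admits efficient agnostic learning. His algorithm does not train $\mathcal N$ itself. It trains the unfolding $\tilde{\mathcal N}$, in which every gate has fan-out at most 1, and it obtains rational weights from linear programs. Brand, Ganian and Rocton [BGR] use the same restriction on the fan-out for the exact training of ReLU nets of constant size. See also [X] for reductions from problems such as affine degeneracy to the training of nets of constant size.

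Does the unfolding gain anything when the net is fixed? It may seem that it does not, since polynomial inequalities in a fixed number of real unknowns can be solved in polynomial time [Re]. But that method returns algebraic numbers, whereas the model of [M] asks for rational weights. It is known that irrational weights may be needed to fit rational data [BHJMW]. We ask how hard it is, *for one fixed net*, to tell whether rational weights suffice, and to find short ones when they exist.

We show in Theorem 2.1 that the first problem is NP-hard for a net with nine gates, six of which have fan-out 2. For unfolded nets it is in P, and it stays in P if one gate has fan-out 2 (Proposition 2.7). In Theorem 3.2 we separate the same net from its unfolding in the PAC-model. That separation assumes the hardness of factoring. Our NP-hardness result concerns exact fitting only.

The main step is Theorem 2.2, a statement about rational points. With arbitrarily many unknowns, solvability over $\mathbf Q$ is trivially NP-hard, because each equation $X^2=X$ provides one bit. With a fixed number of unknowns, Manders and Adleman [MA] proved NP-hardness over the natural numbers. Their result does not transfer to $\mathbf Q$ without a way of forcing an unknown to be an integer. We know of no earlier NP-hardness result over $\mathbf Q$ in which the degree and the number of unknowns are both fixed. Our reduction is deterministic and uses no unproved hypothesis.

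Several of our tools come from the study of definability in $\mathbf Q$. The use of ternary quadratic forms to express $p$-adic conditions is due to J. Robinson [Ro]. Poonen [Po] and Koenigsmann [K] use quaternion algebras to impose such conditions at many primes at once. Pheidas [Ph] and Cornelissen and Zahidi [CZ] combine quadratic forms with elliptic curves of rank one, and the idea of finding inert primitive divisors through periodic Jacobi symbols appears in [CZ]. The coding of a combinatorial object by the residues of one integer goes back to [SM], and the resulting conditions on a rational point resemble those of the Mordell–Weil sieve [BS]. Polynomial equations were encoded in training problems in [AKM] and [BHJMW]; we give a direct encoding in which the architecture does not depend on the coefficients.

**Definition 1.1** *A neural net $\mathcal N$ is a directed acyclic graph with $k$ input nodes and one sink. All nodes other than the input nodes are gates. A gate $g$ adds a bias to a weighted sum of the values of its predecessors and applies an activation function $\gamma^g$. Each $\gamma^g$ is piecewise linear, with finitely many pieces and with rational thresholds and coefficients. The activation function of the sink (the output gate) is bounded. A ReLU gate has the activation function $z_+=\max(z,0)$.*

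*We refer to edge weights and biases together as weights. Their number is $w$, and all of them are programmable. For $\underline\alpha\in\mathbf R^w$ the net computes a function $\mathcal N^{\underline\alpha}:\mathbf R^k\to\mathbf R$. The unfolding $\tilde{\mathcal N}$ is obtained by copying gates, from the output downwards, until every gate has fan-out at most 1. The copies have independent weights.*

**Definition 1.2** *A sample $\zeta$ is a finite list of examples $\langle\underline x,y\rangle\in\mathbf Q^k\times\mathbf Q$. The weights $\underline\alpha$ load $\zeta$ if $\mathcal N^{\underline\alpha}(\underline x)=y$ for all its examples. The rational (real) loading problem for $\mathcal N$ is to decide whether a sample, given in binary, is loaded by some $\underline\alpha\in\mathbf Q^w$ (some $\underline\alpha\in\mathbf R^w$). We write $\mathbf Q_s$ for the set of quotients of integers of absolute value less than $2^s$, and say that its elements have length at most $s$.*

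## 2 Loading Neural Nets with Rational Weights

**Theorem 2.1** *There is a net $\mathcal N_*$ with 127 input nodes, eight ReLU gates, and an output gate with activation function $\max(-3,\min(z,3))$, which has the following properties. Six of its gates have fan-out 2, and the others have fan-out at most 1.*

*a) The rational loading problem for $\mathcal N_*$ is NP-hard under polynomial time many-one reductions. This holds even for samples of at most 199 examples that have integer entries and can be loaded with real weights.*

*b) For infinitely many $n$ there is a sample of at most 199 examples, with entries of length at most $n$, that can be loaded with rational weights, but only if some weight has length $2^{\Omega(n)}$.*

Thus the number of inputs, the number of gates and the number of examples are all constant. In part a) the whole instance is carried by four integers, which are the parameters of the following system.

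**Theorem 2.2** *It is NP-hard to decide, for given integers $N>0$ and $c_1,c_2,c_3$, whether the equations*

$$Y^2+Y=X^3-X, \tag{1}$$

$$(X-c_1)^2(X-c_2)^2(X-c_3)^2+N=5U_1^2+N(U_2^2-5U_3^2) \tag{2}$$

*have a common solution in $\mathbf Q^5$.*

The rational solutions of (1) are the multiples $\nu P$ of one point $P$. We will read the residues of $\nu$ modulo small primes as the colors of the vertices of a graph. Equation (2) imposes a condition on $X$ at certain prime factors of $N$. We will arrange that every edge of the graph is checked by such a prime, although the reduction never factors $N$.

We write $\operatorname{ord}_p$ for the $p$-adic valuation, with $\operatorname{ord}_p0=\infty$, and $\chi$ for the Legendre symbol modulo 5. Note that $\chi(-1)=1$, and that $\chi(p)=\left(\frac5p\right)$ for odd primes $p$.

**Lemma 2.3** *Let $N$ be a positive odd integer. Assume that either $b=5$ and $\chi(N)=1$, or $b=-1$ and $N\equiv1\pmod4$. Let $\Delta$ be the set of primes $p$ for which $\operatorname{ord}_pN$ is odd and $\left(\frac bp\right)=-1$. Then for rational $z,z'$, not both zero, the equation*

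$$z^2+Nz'^2=bU_1^2+N(U_2^2-bU_3^2)$$

*has a rational solution if and only if $\operatorname{ord}_p(z^2)>\operatorname{ord}_p(Nz'^2)$ for all $p\in\Delta$.*

**Proof:** Put $t=z^2+Nz'^2>0$. The form on the right is indefinite. By the Hasse–Minkowski theorem it represents $t$ over $\mathbf Q$ if and only if it does so over the $p$-adic numbers for every $p$. Its discriminant is $-1$ modulo squares, and its Hasse invariant is the Hilbert symbol $(b,N)_p$. Hence it fails to represent $t$ at $p$ exactly when $t$ is a $p$-adic square and $(b,N)_p=-1$ ([Se], Chapter IV, corollaries to Theorems 6 and 8).

We have $(b,N)_2=1$, since $b$ and $N$ are odd and one of them is $1$ modulo 4. For $b=5$ we have $(b,N)_5=\chi(N)=1$. At all other primes $(b,N)_p=\left(\frac bp\right)^{\operatorname{ord}_pN}$. So the symbol is $-1$ exactly on $\Delta$.

Let $p\in\Delta$. The two summands of $t$ have different valuations, since $\operatorname{ord}_pN$ is odd. If $z^2$ has the larger valuation, then $\operatorname{ord}_pt$ is odd and $t$ is not a square. Otherwise $t=z^2(1+Nz'^2/z^2)$ is a square by Hensel's lemma. ∎

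We next collect standard facts about the elliptic curve (1). Its group of rational points is infinite cyclic with generator $P=(0,0)$ ([Cr], curve 37A1). For $\nu\ne0$ let $X_\nu$ be the first coordinate of $\nu P$. In particular $X_1=0$, $X_2=1$ and $X_4=2$.

Let $W_\nu$ be the value at $P$ of the $\nu$-th division polynomial ([W]; [Si], Exercise 3.7). These values are integers, $W_{-\nu}=-W_\nu$, only $W_0$ vanishes, and $W_1,\dots,W_4=1,1,-1,1$. For nonzero $\nu,\mu$ one has

$$X_\nu-X_\mu=-\frac{W_{\nu+\mu}W_{\nu-\mu}}{W_\nu^2W_\mu^2}. \tag{3}$$

Subtracting the cases $\mu=j$ and $\mu=2j$ gives

$$W_{\nu+2j}W_{\nu-2j}=W_{\nu+j}W_{\nu-j}+W_\nu^2\qquad(j=1,2). \tag{4}$$

By the case $j=1$, a prime that divides $W_{\nu+2}$ and $W_{\nu+1}$ also divides $W_\nu$. So consecutive terms are coprime, and $X_\nu=-W_{\nu+1}W_{\nu-1}/W_\nu^2$ is in lowest terms. The theory of the formal group ([Si], VII.2.2 and IV.6.4) and of the canonical height ([Si], VIII.9.3) therefore gives the following.

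- **(E1)** For each prime $p$ the set $\{\nu:p\mid W_\nu\}$ is a subgroup of $\mathbf Z$.
- **(E2)** If $p$ is odd and $p\mid W_\nu$, then $\operatorname{ord}_pW_{j\nu}=\operatorname{ord}_pW_\nu+\operatorname{ord}_pj$ for all integers $j$.
- **(E3)** The length of $X_\nu$ is $\Theta(\nu^2)$.

By (4) and (E3) one can compute $W_\nu$ and $X_\nu$ in time polynomial in $|\nu|$.

**Proposition 2.4** *Let $\ell,\ell'$ be distinct primes congruent to 19 modulo 80, and put $d=\ell\ell'$. Let $N_d$ be the largest positive divisor of $W_d$ that is coprime to $W_\ell W_{\ell'}$.*

*a) $N_d$ is odd, and $\chi(N_d)=-1$.*

*b) Let $p$ be a prime factor of $N_d$. Then $p\mid W_\nu$ if and only if $d\mid\nu$, and in that case $\operatorname{ord}_pW_\nu\ge\operatorname{ord}_pN_d$.*

**Proof:** The recurrence (4) with $j=2$ yields these values.

| $\nu$ | −3 | −1 | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 |
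|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $W_\nu$ | 1 | −1 | 1 | −1 | 2 | −3 | 7 | −23 | 59 | −314 | 1529 | −8209 |
| mod 5 | 1 | −1 | 1 | −1 | 2 | 2 | 2 | 2 | −1 | 1 | −1 | 1 |

No residue is zero, and the last four are the negatives of the first four. Since (4) is homogeneous, induction gives $W_{\nu+16}\equiv-W_\nu\not\equiv0\pmod5$ for all odd $\nu\ge-3$. Now $\ell\equiv\ell'\equiv3$ and $d\equiv9\pmod{16}$. Hence

$$\chi(W_\ell)=\chi(W_{\ell'})=1,\qquad\chi(W_d)=-1.$$

By (E1) and $W_5=2$, the term $W_\nu$ is even only if $5\mid\nu$. So $W_\ell,W_{\ell'},W_d$ are odd. Also by (E1), $W_\ell$ and $W_{\ell'}$ are coprime. Applying (E2) to their prime factors we get

$$|W_d|=N_d\cdot|W_\ell W_{\ell'}|\cdot e\qquad\text{for some divisor } e \text{ of } d.$$

Since $\ell\equiv\ell'\equiv-1\pmod5$, we have $\chi(e)=1$. This proves a).

For a prime $p\mid N_d$ the subgroup in (E1) contains $d$ but neither $\ell$ nor $\ell'$. So it equals $d\mathbf Z$. The inequality in b) follows from (E2). ∎

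**Proof of Theorem 2.2:** We reduce from graph 3-colorability. We may assume that the number of edges is even and positive, since disjoint edges can be added. Identify the $r$ vertices with the first $r$ primes congruent to 19 modulo 80. By the prime number theorem for this fixed progression they have size $O(r\log r)$. Identify an edge $\{\ell,\ell'\}$, where $\ell<\ell'$, with the number $d=\ell\ell'$.

We use the colors $-1,0,1$. For each edge $d$ define $a_{d,1},a_{d,2},a_{d,3}\in\{1,\dots,d-1\}$ by requiring that their residues modulo $(\ell,\ell')$ be

$$(0,1),\qquad(1,0),\qquad(1,-1),$$

respectively. Say that an integer $\nu$ *respects* $d$ if $\nu\equiv\pm a_{d,i}\pmod d$ for some $i$. This means exactly that the residues of $\nu$ modulo $\ell$ and modulo $\ell'$ are two different colors. By the Chinese remainder theorem, the graph is 3-colorable if and only if some $\nu\neq0$ respects all edges.

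By Proposition 2.4 b) the numbers $N_d$ are pairwise coprime, and the denominator of $X_{a_{d,i}}$ is coprime to $N_d$. Put $N=\prod_dN_d$, and define $c_1,c_2,c_3\in\{0,\dots,N-1\}$ by

$$c_i\equiv X_{a_{d,i}}\pmod{N_d}\qquad\text{for all edges } d.$$

Each $N_d$ is obtained from $W_d$ by repeatedly dividing out greatest common divisors. Hence $N,c_1,c_2,c_3$ can be computed in polynomial time.

Put $f(X)=(X-c_1)(X-c_2)(X-c_3)$. We claim that for every $\nu\ne0$, every edge $d$ and every prime $p\mid N_d$,

$$\operatorname{ord}_pf(X_\nu)\ \begin{cases}\ \ge\operatorname{ord}_pN&\text{if }\nu\text{ respects }d,\\ \ \le0&\text{otherwise.}\end{cases} \tag{5}$$

If $d\mid\nu$, then $\nu$ does not respect $d$, and $X_\nu$ and $f(X_\nu)$ have negative valuation. Suppose that $d\nmid\nu$. Then $X_\nu$ is $p$-integral, and $X_\nu-c_i$ is congruent to $X_\nu-X_{a_{d,i}}$ modulo $p^{\operatorname{ord}_pN}$. By (3) and Proposition 2.4 b), the latter difference has valuation at least $\operatorname{ord}_pN$ if $\nu\equiv\pm a_{d,i}\pmod d$, and valuation 0 otherwise. This proves (5).

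Since the number of edges is even, $\chi(N)=1$. So Lemma 2.3 applies with $b=5$, $z=f(X_\nu)$ and $z'=1$. It shows that (1) and (2) have a common rational solution if and only if there is a $\nu\ne0$ with

$$2\operatorname{ord}_pf(X_\nu)>\operatorname{ord}_pN\qquad\text{for all }p\in\Delta. \tag{6}$$

If $\nu$ respects all edges, then (6) follows from (5). Conversely, assume (6), and let $d$ be an edge. Since $\chi(N_d)=-1$, some prime $p$ with $\chi(p)=-1$ divides $N_d$ to an odd power. This prime lies in $\Delta$, so by (5) and (6) the number $\nu$ respects $d$. ∎

We now construct $\mathcal N_*$. Let $\mathcal M$ be the set of the 31 monomials $1$ and $\xi_j^i$, where $1\le j\le5$ and $1\le i\le6$. Call an equation *separated* if it has the form $\sum_{\mu\in\mathcal M}\kappa_\mu\mu=0$ with integer coefficients. Both (1) and (2) are separated.

The first level of $\mathcal N_*$ consists of six ReLU gates $H_0,\dots,H_5$. Each of them feeds both ReLU gates $G,G'$ of the second level, and these two feed the output gate. The input nodes are divided as follows.

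- $H_0$ has a private block $\underline z_0$ of 31 inputs, indexed by $\mathcal M$.
- Each $H_j$ with $j\ge1$ has a private block $\underline z_j$ of six inputs, indexed by $0,\dots,5$.
- $G$ has a private input $t$ and a private block $\underline u$ indexed by $\mathcal M$. Likewise $G'$ has $t'$ and $\underline u'$.
- An input $x_{\rm all}$ feeds all nine gates, and an input $x_{\rm out}$ feeds only the output gate.

The last two inputs are needed only in section 3. In the examples below, every input that is not mentioned is 0.

**Proposition 2.5** *From a system of $h$ separated equations one can compute in polynomial time a sample $\zeta$ of $193+3h$ examples, with integer inputs, with $x_{\rm all}=x_{\rm out}=0$, and with labels in $\{0,1,2\}$, such that the following holds over $\mathbf Q$ and over $\mathbf R$.*

*a) If the system has a solution, then $\zeta$ can be loaded on $\mathcal N_*$. A solution in $\mathbf Q_s^5$ gives weights of length $O(s)$.*

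*b) From any weights that load $\zeta$ one obtains a solution, each coordinate of which is the product of two specified weights.*

**Proof:** We describe the examples and prove b) along the way. Since the labels lie strictly between $-3$ and $3$, they prescribe the input $F$ of the output gate.

The first seven examples are those in which one of $t,t'$ is 0 and the other lies in $\{-1,0,1,2\}$. Their label is $t_++t'_+$. Along the $t$-axis, $F$ has the form $\text{const}+\eta(\omega t+\beta)_+$, where $\eta$ is the weight on the edge leaving $G$. It takes the values $0,0,1,2$ at $t=-1,0,1,2$. The first two points must lie on the constant half-line and the last two outside it. This forces $\omega>0$, $\eta\omega=1$ and $\beta=0$.

The same holds for $G'$, and then the bias of the output gate is 0. The positive factors $\eta,\eta'$ can be moved inside the ReLU gates. Thus for $x_{\rm all}=x_{\rm out}=0$ we have

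$$F=(t+A)_++(t'+A')_+,$$

$$A=\underline p\cdot\underline u+\sum_{j=0}^5\rho_jD_j(\underline z_j),\qquad A'=\underline p'\cdot\underline u'+\sum_{j=0}^5\rho'_jD_j(\underline z_j).$$

Here $D_j(\underline z_j)=H_j(\underline z_j)-H_j(\underline 0)$. The coefficients $\underline p,\rho_j$ are the corresponding weights of $G$ multiplied by $\eta$, and similarly for $G'$.

For given values of the blocks, one can enforce $(A,A')=(a,a')$ by three examples. They have

$$(t,t')=(-a,-a'),\quad(1-a,-a'),\quad(-a,1-a')$$

and labels $0,1,1$. Indeed the first says that $A\le a$ and $A'\le a'$, and then the other two say that $A=a$ and $A'=a'$.

Writing $\underline e[\cdot]$ for unit vectors, we enforce the following $62+h$ requirements.

1. $(A,A')=(1,1)$ for $\underline u=\underline u'=\underline e[1]$.
2. For each $\mu\in\mathcal M$: $(A,A')=(0,0)$ for $\underline u=\underline u'=-\underline e[\mu]$ and $\underline z_0=\underline e[\mu]$.
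3. For $1\le j\le5$ and $0\le i\le5$: $(A,A')=(0,0)$ for $\underline u=-\underline e[\xi_j^i]$, $\underline u'=-\underline e[\xi_j^{i+1}]$ and $\underline z_j=\underline e[i]$.
4. For each equation, with coefficient vector $\underline\kappa$: $(A,A')=(0,0)$ for $\underline u=\underline\kappa$.

Requirement 1 gives $p[1]=p'[1]=1$. By requirement 2 every pair $(p[\mu],p'[\mu])$ is a multiple of $(\rho_0,\rho'_0)$. One of these pairs is $(1,1)$, so $\underline p=\underline p'$.

By requirement 3 every pair $(p[\xi_j^i],p[\xi_j^{i+1}])$ is a multiple of $(\rho_j,\rho_j')$. The first of these pairs is $(1,p[\xi_j])$. Hence $p[\xi_j^i]=p[\xi_j]^i$ for all $i\le6$. Requirement 4 now says that $(p[\xi_1],\dots,p[\xi_5])$ solves the system. This proves b).

For a), let $\underline\xi$ be a solution. Put $p[\mu]=p'[\mu]=\mu(\underline\xi)$ and $\eta=\eta'=\omega=\omega'=1$. Put $\rho_j=1$ for all $j$, $\rho_0'=1$, and $\rho_j'=\xi_j$ for $j\ge1$. Give $H_0$ the input weights $\mu(\underline\xi)$, and give $H_j$ the input weights $1,\xi_j,\dots,\xi_j^5$. Give these six gates the bias $R=\max_\mu|\mu(\underline\xi)|$, so that their inputs are nonnegative on all examples. The biases of $G$ and $G'$ are $-R\sum_j\rho_j$ and $-R\sum_j\rho_j'$, and all remaining weights are 0. These weights fit the first seven examples and meet all four requirements. ∎

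**Proof of Theorem 2.1:** Part a) follows from Theorem 2.2 and Proposition 2.5 with $h=2$. The system (1), (2) always has a real solution with $X=Y=U_2=U_3=0$, so the sample can always be loaded with real weights.

For b), let $N=21^j$ with $j$ odd. Apply Proposition 2.5 to (1) together with

$$1+NX^2=5U_1^2+N(U_2^2-5U_3^2).$$

The entries of the sample have length $O(j)$. In Lemma 2.3 we have $\Delta=\{3,7\}$. So $\nu P$ extends to a rational solution if and only if $4\operatorname{ord}_pW_\nu>j$ for $p=3$ and $p=7$. Since $W_7=-3$ and $W_9=7$, (E2) shows that this holds for $\nu=63\cdot21^j$.

On the other hand, by (E1) and (E2) every solution has $7\mid\nu$ and $1+\operatorname{ord}_3\nu>j/4$. By (E3) the length of $X_\nu$ is then $2^{\Omega(j)}$. By Proposition 2.5 b), any rational weights that load the sample include two whose product is such an $X_\nu$. ∎

**Remark 2.6** The proof of Proposition 2.5 b) uses nothing about the activation function of $H_0,\dots,H_5$. Part a) needs only a non-constant linear piece, into which their inputs can be scaled. Moreover, if two outputs are allowed, one can delete the output gate and give its activation function to $G$ and $G'$. The four requirements, together with the zero example, then serve directly as the sample. So rational loading is also NP-hard for a fixed net of depth 2 with six hidden gates and two outputs, for every hidden activation function that is not piecewise constant.

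For comparison we record the positive results. Part a) below is a standard consequence of [Re], and part b) is a small extension of the method of [M].

**Proposition 2.7** *Let $\mathcal N$ be a fixed net.*

*a) The real loading problem for $\mathcal N$ is in P.*

*b) If at most one gate has fan-out 2 and all others have fan-out at most 1, then the rational loading problem for $\mathcal N$ is in P.*

**Proof:** For each example there are $O(1)$ ways to choose one linear piece at every gate. So the weights that load $m$ examples are described by a Boolean combination of $O(m)$ polynomial inequalities of bounded degree. For a fixed number of variables, decision and quantifier elimination over $\mathbf R$ take polynomial time [Re]. This gives a).

For b) we use the normal form from [M]. Select one outgoing edge $(g,g')$ for each gate $g$ other than the output gate. Write its weight as $\sigma_gc_g/c_{g'}$, where $\sigma_g\in\{-1,0,1\}$, $c_g>0$, and $c=1$ at the output gate. If the weight is 0, take $c_g=c_{g'}$. Write the bias of $g$, and each weight from an input node to $g$, in the form $\beta/c_g$. If there is an unselected edge $(g,g'')$ between gates, write its weight as $\lambda c_g/c_{g''}$. Let $\underline\theta$ consist of all the free parameters $c_g$ and $\beta$. Rational weights correspond to rational $(\underline\theta,\lambda)$.

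Let $I_g$ and $V_g$ be the input and the output of $g$, multiplied by $c_g$. For a given network input, $I_g$ is a sum of terms $\sigma_hV_h$ or $\lambda V_h$ and of a linear form in the parameters $\beta$. If $g$ uses the piece $az+b$, then $V_g=aI_g+bc_g$. The piece is determined by comparing $I_g$ with fixed multiples of $c_g$.

Hence for fixed signs $\sigma_g$ and fixed rational $\lambda$, the vectors $\underline\theta$ that load the sample form a finite union of solution sets of rational linear inequalities, weak or strict. Such a set has a rational point if it is nonempty. It therefore suffices, for each choice of signs, to eliminate $\underline\theta$ over $\mathbf R$ and to test whether the resulting set of values $\lambda$ contains a rational number. This is the case if and only if the set contains an interval of positive length or a rational root of one of its defining polynomials. Both can be tested in polynomial time. ∎

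## 3 Learning on Neural Nets with Short Weights

The algorithm of [M] competes with weights of length $s$. The weights that it returns are solutions of linear programs whose coefficients depend on the data, so their length is not bounded in terms of $s$ alone. We ask whether a learner can keep its weights about as short as those it competes with.

**Definition 3.1** *For a distribution $A$ of examples let $\operatorname{err}_A(F)$ be the expectation of $|F(\underline x)-y|$. We say that $\mathcal N$ is efficiently learnable by $\mathcal N'$ with weight length $L(s,n)$ if some algorithm, possibly randomized, does the following. It is given $\varepsilon,\delta,s,n$ and independent examples from an arbitrary distribution $A$ over $\mathbf Q_n^k\times(\mathbf Q_n\cap[-3,3])$. In time polynomial in $\frac1\varepsilon,\frac1\delta,s,n$ it returns weights $\underline\alpha'$ for $\mathcal N'$ of length at most $L(s,n)$ such that, with probability at least $1-\delta$,*

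$$\operatorname{err}_A\big({\mathcal N'}^{\underline\alpha'}\big)\le\varepsilon+\min_{\underline\alpha\in\mathbf Q_s^w}\operatorname{err}_A\big(\mathcal N^{\underline\alpha}\big).$$

A *Blum integer* is a product of two distinct primes congruent to 3 modulo 4.

**Theorem 3.2**

*a) Every net $\mathcal N$ is efficiently learnable by $\tilde{\mathcal N}$ with weight length $\tilde ws$, where $\tilde w$ is the number of weights of $\tilde{\mathcal N}$.*

*b) There is a constant $c>0$ with the following property. If $\mathcal N_*$ is efficiently learnable by $\mathcal N_*$ with weight length $\pi(s)+cn$ for some polynomial $\pi$, then Blum integers can be factored in randomized polynomial time. This holds even if the learner is only required to work for $\varepsilon=\frac1{1000}$, $\delta=\frac12$, and distributions for which the minimum in Definition 3.1 is 0.*

The unfolding of $\mathcal N_*$ has 15 gates. So if factoring is hard, six additional gates make the length of the learned weights independent of the precision of the data, and no efficient algorithm achieves this on the original net.

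**Proof of a):** The loss functions of $\tilde{\mathcal N}$ are bounded and have finite pseudo-dimension ([M], Proposition 2.5). By [H], a sample of size $m$ polynomial in $\frac1\varepsilon,\frac1\delta$ has the following property with probability at least $1-\delta$: for all real weights of $\tilde{\mathcal N}$, the empirical and the true error differ by at most $\varepsilon/3$. Since $\tilde{\mathcal N}$ simulates $\mathcal N$ by copying weights, it suffices to find weights of length $\tilde ws$ whose empirical error exceeds the minimum over $\mathbf Q_s^{\tilde w}$ by at most $\varepsilon/3$. We may assume that $1/\varepsilon$ is an integer.

Fix the signs $\sigma_g$ in the normal form from Proposition 2.7. There is now no parameter $\lambda$. We partition the domain of $\underline\theta$ by treating the gates in topological order. On each current cell, the comparisons that determine the pieces used by the next gate on the $m$ examples are $O(m)$ affine functions of $\underline\theta$. We subdivide the cell according to their signs. At the end we also subdivide according to the signs of the $m$ residuals.

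As in [M], this yields polynomially many cells, because the dimension and the number of rounds are fixed. They can be listed in polynomial time by linear programming. Each is given by rational linear inequalities, and on each the empirical error is affine in $\underline\theta$.

For every cell and every $j=0,1,\dots,O(1/\varepsilon)$ we search for a point $\underline\theta=\underline Z/Q$ of the cell with empirical error at most $j\varepsilon/3$. Here $Q\ge1$ and the coordinates of $\underline Z$ must be integers of absolute value less than $2^{\tilde ws}$. After multiplication by $Q$ and clearing of denominators, this is an integer linear program in $\tilde w+1$ unknowns. Strict inequalities between integers are replaced by weak ones with a gap of 1. Lenstra's algorithm [L] solves such a program in polynomial time.

Among all signs and cells we return a solution with the least $j$. Each of the corresponding weights is 0 or, up to sign, a quotient of two coordinates of $(Q,\underline Z)$. So it has length at most $\tilde ws$.

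It remains to see that the search covers every $\underline\alpha\in\mathbf Q_s^{\tilde w}$. Each coordinate of its normal form $\underline\theta$ is, up to sign, a product of weights from distinct positions of $\underline\alpha$. Let $Q$ be the product of all $\tilde w$ denominators. Then $Q$ and each coordinate of $Q\underline\theta$ are products of $\tilde w$ integers of absolute value less than $2^s$, as required. ∎

**Proof of b):** We use the learner to extract square roots modulo a Blum integer $N=pq$, and then factor $N$ as in Rabin [Ra]. Choose $r\in\{1,\dots,N-1\}$ uniformly among the units modulo $N$, and put $a=r^2\bmod N$. Consider the separated equation

$$(X^2-a)^2+N=-U_1^2+N(U_2^2+U_3^2). \tag{7}$$

Lemma 2.3 applies with $b=-1$ and $\Delta=\{p,q\}$. So a rational $X$ extends to a solution of (7) if and only if its denominator is coprime to $N$ and $X^2\equiv a\pmod N$.

In particular $X=r$ extends to a solution, and we show that it extends to a short one. Put $t=(r^2-a)^2+N$. The form $-U_1^2+N(U_2^2+U_3^2)-tU_0^2$ has a nontrivial rational zero. By Cassels' theorem [Ca], a quaternary integral form with this property and with coefficients bounded by $K$ has a nontrivial integer zero of size $O(K^{3/2})$. Such a zero has $U_0\ne0$, because a nonzero value of $N(U_2^2+U_3^2)$ has odd valuation at $p$. Hence (7) has a solution of length $O(\log N)$.

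Let $\zeta$ be the sample of 196 examples that Proposition 2.5 gives for (7). It is loaded by weights of length $s$, and its entries have length at most $n_0$, where $s,n_0=O(\log N)$ can be chosen to depend on $N$ only.

We write network inputs as $(\underline x,x_{\rm all},x_{\rm out})$. For an integer $\tau$ to be fixed below, let $A$ be the uniform distribution on the following 198 examples:

$$\big\langle2^\tau(\underline x,1,-y),\,0\big\rangle\ \text{ for each }\big\langle(\underline x,0,0),y\big\rangle\text{ in }\zeta,\qquad\big\langle(\underline0,0,0),\,0\big\rangle,\qquad\big\langle(\underline0,0,1),\,1\big\rangle.$$

Their entries have length at most $n=\tau+n_0$.

Some weights of length $s$ have error 0 on $A$. To see this, take weights that load $\zeta$, move each bias to the edge from $x_{\rm all}$, and give the edge from $x_{\rm out}$ the weight 1. All biases are now 0, so the input of the output gate is a positively homogeneous function of the network input. It takes the required value on all 198 examples.

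Run the learner on $A$. Suppose that it succeeds, and let $L\ge1$ bound the length of its weights. Then its error on each example is less than $1/5$. The last two examples show that the weight $\omega$ on the edge from $x_{\rm out}$ is not 0.

Let $F$ be the input of the output gate under the learned weights, and let $F_0$ be the same function with all biases replaced by 0. We use three properties of $F_0$.

- It is positively homogeneous.
- We have $|F-F_0|\le2^{O(L)}$ everywhere, because $z_+$ is 1-Lipschitz and the net is fixed.
- At an integer point it is either 0 or at least $2^{-wL}$ in absolute value. Indeed its value is an integer combination of products of weights along paths, so it becomes an integer on multiplication by the product of all denominators.

For each example of $\zeta$ we have $|F(2^\tau(\underline x,1,-y))|<1/5$. The first two properties give $|F_0(\underline x,1,-y)|\le2^{O(L)-\tau}$. By the third there is an absolute constant $C$ such that $\tau>CL$ implies $F_0(\underline x,1,-y)=0$.

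Put $c=1/(2C)$, and let $\tau$ be the least integer greater than $2C\pi(s)+n_0$. Then $\tau>CL$ holds for $L=\pi(s)+cn$, and $n$ is polynomial in $\log N$. We conclude that

$$F_0(\underline x,1,0)=\omega y\qquad\text{for all examples of }\zeta.$$

Now use the weights on the edges from $x_{\rm all}$ as biases, and divide all weights of the output gate by $\omega$. The resulting rational weights load $\zeta$ exactly. Proposition 2.5 b) gives a rational solution of (7), and hence a square root $r'$ of $a$ modulo $N$.

The learner's input depends only on $N$ and $a$. Given these, $r$ is uniform among the four square roots of $a$. So with probability at least $\frac12\cdot\frac12$ the learner succeeds and $r'\not\equiv\pm r\pmod N$. In that case $\gcd(r-r',N)$ is a prime factor of $N$. ∎

**Remark 3.3** The obstacle in Theorem 3.2 b) is purely computational. By the sample bound used in part a), exhaustive search through $\mathbf Q_s^w$ learns $\mathcal N_*$ with weight length $s$, from a number of examples that is independent of $s$ and $n$.

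## 4 Conclusion

Fixing the architecture removes the difficulty of training with real weights, but it does not remove the difficulty of training with rational weights. A few gates of fan-out 2 suffice to express a fixed family of Diophantine equations, and such a family can be NP-hard over $\mathbf Q$. The unfolding of [M] replaces these equations by linear ones. This makes exact loading easy, and it allows agnostic learning with weights only a constant factor longer than those of the best competing net.

Two questions remain. The first is the least number of gates of fan-out 2 that makes rational loading NP-hard. Unless P = NP, it lies between 2 and 6. With three such gates, the construction of Proposition 2.5 already expresses the existence of a rational point on a curve $Y^2=f(X)$ with $f$ of degree 6.

The second is whether the factoring assumption in Theorem 3.2 can be replaced by $\mathrm{NP}\ne\mathrm{RP}$. Our reduction from 3-colorability does not give this, since it stores a coloring in the index $\nu$, and the point $\nu P$ has about $\nu^2$ digits. Our method would need a fixed family of equations for which it is NP-hard to find any rational solution, even when a short one is promised.
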